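# Sharp Bounds on Over-Fitting from Uniformly Accurate Inter-Hypothesis Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric-based methods detect over-fitting by comparing the distances between hypotheses on the training inputs with their distances on unlabeled data. We determine how much this comparison guarantees when it is made over an entire hypothesis class. Suppose that on $t$ training inputs the largest discrepancy in any pairwise distance has root mean square at most $\delta$, where $t^{-1/2}\le\delta\le1/4$. For squared error regression, with a class of bounded diameter and residuals that are bounded up to Gaussian noise, we show that the expected worst gap between training and test error is $O(\delta\sqrt{\log(1/\delta)})$. The logarithm disappears if discrepancies are measured by ratios. For classification with a fixed number of labels, the gap is $O(\delta)$ for two labels and $O(\delta\log(1/\delta)/\log\log(1/\delta))$ for three, and each further label iterates the logarithm in the denominator once more. We then construct examples showing that none of these logarithmic factors can be improved. The examples force a matching excess error on every procedure that selects from the class, even with unlimited unlabeled data.

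**Keywords:** model selection, unlabeled examples, uniform convergence, lower bounds

## 1. Introduction

A training sample provides two kinds of estimates: how far each hypothesis is from the target, and how far the hypotheses are from one another. Only the first kind matters for prediction, but only the second can be checked without further labels. Schuurmans and Southey (2002) proposed to use the second as evidence about the first. Their procedures TRI, ADJ and ADA distrust a small training error when distances measured on unlabeled data conflict with what was seen in training.

The guarantees they prove rest on the triangle inequality. For example, under two assumptions on the run, TRI comes within a factor of 3 of the best available distance to the target. They ask for a better analysis, and whether the distances could be put to better use. They also report that multiplicative penalties work better than additive ones, and that the approach is less successful in classification than in regression.

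In this paper we examine the premise behind these procedures. Suppose the check succeeds as thoroughly as it can, so that *every* distance within a class is estimated accurately. How much over-fitting can remain?

The triangle inequality leaves a factor of 3 even when the estimates are exact. We show that the true loss vanishes with the discrepancy in the distances, and we find its worst case order up to constants. In Section 3 we consider regression, at a normalized scale. Here an additive discrepancy $\delta$ permits over-fitting of order $\delta\sqrt{\log(1/\delta)}$ and no more, whereas a multiplicative discrepancy $\delta$ permits only $O(\delta)$. In Section 4 we consider classification, where every fixed number of labels turns out to have a different rate. The upper bounds need no linearity, convexity or finite dimension. The lower bounds apply to all procedures that return a member of the class. Note that the results concern distances over a whole class, and are not an analysis of TRI, ADJ or ADA themselves.¹

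## 2. Metric distortion in supervised learning

Let $\langle x_1,y_1\rangle,\ldots,\langle x_t,y_t\rangle$ be drawn independently from $\mathrm P_{XY}$, and let $H$ be a countable class. The distance between hypotheses is
$$d(f,g)=\Big(\int(f-g)^2\,d\mathrm P_X\Big)^{1/2}\ \text{ in regression},\qquad d(f,g)=\mathrm P_X(f\ne g)\ \text{ in classification}.$$
Write $\hat d$ for the same distance computed on $x_1,\ldots,x_t$. We define the *distortion* $\Delta$ by
$$Z=\sup_{f,g\in H}|\hat d(f,g)-d(f,g)|,\qquad \Delta=(\mathrm EZ^2)^{1/2}.$$
This depends only on $H$, $t$ and $\mathrm P_X$. We wish to compare it with the *over-fitting gap*
$$\Gamma=\mathrm E\sup_{h\in H}|err(h)-\widehat{err}(h)|,$$
where $err$ and $\widehat{err}$ are the true and training values of the mean squared error or the misclassification rate.

The *excess error* of $h$ is $err(h)-\inf_{g\in H}err(g)$. A minimizer of training error has expected excess error at most $2\Gamma$, so lower bounds on excess error are also lower bounds on $\Gamma$. A *selection procedure* is any rule, possibly randomized, that sees the sample and $\mathrm P_X$ and returns a member of $H$.

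Throughout, $t^{-1/2}\le\delta\le1/4$ and $\log$ has base 2. We write $a\lesssim b$ for $a\le Cb$. Constants are absolute in Section 3 and depend only on the number of labels in Section 4. By monotone convergence, it suffices to prove upper bounds for finite $H$.

We need three known facts. For a finite $T\subset\mathbb R^t$, let $b(T)=\mathrm E\max_{u\in T}\langle\varepsilon,u\rangle$, where $\varepsilon$ is a vector of independent uniform signs. Let $\gamma(T)$ be the same quantity for a standard Gaussian vector. Operations on vectors are coordinatewise, and $B_p$ is the unit ball of $\ell_p^t$.

**(F1) Contraction and symmetrization** (Ledoux & Talagrand, 1991). If $|a|\le|a'|$ then $b(aT)\le b(a'T)$. Also, for functions $\psi$ of i.i.d. variables $z_i$,
$$\tfrac12\mathrm E\sup_\psi\Big|\sum_i\varepsilon_i(\psi(z_i)-\mathrm E\psi)\Big|\le\mathrm E\sup_\psi\Big|\sum_i(\psi(z_i)-\mathrm E\psi)\Big|\le2\,\mathrm E\sup_\psi\Big|\sum_i\varepsilon_i\psi(z_i)\Big|.$$

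**(F2) Concentration** (see Bednorz & Latała, 2014, Theorem 2.5). Let $\mathrm{rad}(T)=\max_{u\in T}\|u\|_2$. Then $\max_{u\in T}\langle\varepsilon,u\rangle$ exceeds $b(T)+s\,\mathrm{rad}(T)$ with probability at most $2e^{-cs^2}$. Consequently, given at most $2^{C2^j}$ sets at each level $j\ge0$, a union bound gives a single variable $\Xi\ge0$ with $\mathrm E\,\Xi\lesssim1$ such that every set $T$ of level $j$ satisfies
$$\max_{u\in T}\langle\varepsilon,u\rangle\le b(T)+\Xi\,2^{j/2}\mathrm{rad}(T).$$
The same holds for Gaussian vectors, with $\gamma$ in place of $b$.

**(F3) Partitions.** Bednorz and Latała (2014, Theorem 1.1) prove that $T\subset T'+Cb(T)B_1$ for some $T'$ with $\gamma(T')\lesssim b(T)$. Applying the majorizing measure theorem (Talagrand, 2014) to $T'$ gives partitions $\mathcal A_0,\mathcal A_1,\ldots$ of $T$ with $|\mathcal A_j|\le2^{2^j}$, and numbers $e_j(u)\ge0$ that are constant on the cells of $\mathcal A_j$, such that
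$$\sum_j2^{j/2}e_j(u)\lesssim b(T),\qquad u-u'\in e_j(u)B_2+Cb(T)B_1$$
whenever $u$ and $u'$ share a cell of $\mathcal A_j$.

We will combine (F3) with the elementary implication
$$v\in eB_2+aB_1\quad\Longrightarrow\quad\|\min(|v|,\theta)\|_2\le e+\sqrt{a\theta}.\tag{1}$$

## 3. Regression

Since squared error has units, we first fix a scale. Call a problem *normalized* if $d(f,g)\le2$ on $H$ and, for some $h_0\in H$,
$$|y-h_0(x)|\le2+|\xi|,$$
where $\xi$ is standard normal and independent of $x$. This includes any class and target with values in $[-1,1]$, under Gaussian noise of variance at most one. The target need not belong to $H$.

Let $F=\{(h(x_1),\ldots,h(x_t)):h\in H\}$. With $\zeta=y-h_0(x)$ we have
$$(h-y)^2=(h-h_0)^2-2\zeta(h-h_0)+\zeta^2.$$
The sample mean of the first term deviates from its expectation by at most $Z(4+Z)$. The third term has bounded variance. For the second, symmetrize and use (F1) to replace $\zeta_i$ by $2+|\xi_i|$. Since $\varepsilon_i|\xi_i|$ is standard normal, every normalized problem satisfies
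$$\Gamma\lesssim\mathrm E(Z+Z^2)+t^{-1/2}+t^{-1}\mathrm E[b(F)+\gamma(F)].\tag{2}$$

The difficulty is that distances only involve the squared differences
$$\mathrm{sq}(A)=\{(f-g)^2:f,g\in A\},\qquad A\subset F,$$
and these carry no signs. We must recover the complexity of a set from that of its squared differences.

### 3.1. Additive distortion

The first observation is that signs can be recovered by consulting a second hypothesis with similar magnitudes.

**Lemma 1.** *Let $A\subset\mathbb R^t$ be finite, with $b(\mathrm{sq}(A))\le M$. Then*

(i) *$b((g'-g)A)\le M$ for all $g,g'\in A$;*

(ii) *for every $j\ge0$, $A$ can be split into at most $2^{2^{j+1}}$ parts so that all differences within a part lie in $C\sqrt M\,(2^{-j/4}B_4+B_2)$.*

**Proof:** The functional $b$ is subadditive, and is unchanged by translation or negation. So (i) follows from
$$2(g'-g)(f-g)=(f-g)^2-(f-g')^2+(g'-g)^2.$$

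For (ii), translate so that $0\in A$. Split $A$ according to the level $j$ partition that (F3) gives for $\{f^2:f\in A\}$. In each part fix a member $u$, and split again according to the level $j$ partition of $uA$. If $f,f'$ end in the same part, then by (i) and (F3),
$$z:=|f^2-u^2|+|f'^2-u^2|+|u(f-f')|\le z'+z''$$
for nonnegative vectors with $\|z'\|_2\lesssim M2^{-j/2}$ and $\|z''\|_1\lesssim M$.

Consider a coordinate $i$ and put $w=|f_i-f'_i|$. If $|u_i|\ge w/4$, the last term of $z$ gives $z_i\ge w^2/4$. Otherwise, since $\max(|f_i|,|f_i'|)\ge w/2$, one of the first two terms gives $z_i\ge3w^2/16$. Hence $|f-f'|\le\sqrt{6z'}+\sqrt{6z''}$, which proves (ii). □

Using this lemma separately at each scale would lose a factor equal to the number of scales. The next lemma loses only its square root. The idea is that once a step in a chain of approximations is fixed, Lemma 1(i) controls *all* later steps on the coordinates where that step is large. We can therefore withdraw these coordinates gradually, and there are only $t$ of them to withdraw.

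**Lemma 2.** *Let $F\subset\mathbb R^t$ be finite, $Q>0$ and $1\le\Lambda\le\sqrt t$. Suppose $F$ has Euclidean diameter at most $\Lambda Q$, and*
$$b(\mathrm{sq}(A))\le Q(\mathrm{diam}\,A+Q)\quad\text{for all }A\subset F.$$
*Then $b(F)+\gamma(F)\lesssim Q\sqrt{t\log(2\Lambda)}$.*

**Proof:** Write $b=b(F)$, $j_0=\lfloor\log(t/\Lambda^2)\rfloor$ and $J=\lceil\log t\rceil$, so that $L:=J-j_0+1\lesssim\log(2\Lambda)$. Let $\lambda\ge1$ be a large constant to be fixed at the end. Until then, implied constants do not depend on $\lambda$. Put $\theta_j=\lambda Q2^{-j/2}$.

First we construct partitions. Start from $\mathcal P_{j_0-1}=\{F\}$. For $j_0\le j\le J$, split every cell of $\mathcal P_{j-1}$ by Lemma 1(ii) at level $j$, and intersect with the partition $\mathcal A_j$ of $F$ from (F3). The result $\mathcal P_j$ has at most $2^{6\cdot2^j}$ cells. Let $\rho_j=\rho_j(f)$ be the diameter of the cell containing $f$.

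Let $v$ be a difference within this cell, and put $M=Q(\rho_{j-1}+Q)$. Since $(|v'+v''|-\theta)_+\le v'^2/\theta+|v''|$, Lemma 1(ii) gives
$$\|(|v|-\theta_j)_+\|_2\lesssim M2^{-j/2}/\theta_j+\sqrt M\lesssim\rho_{j-1}/\lambda+\lambda Q.\tag{3}$$
Combining this with (F3) and (1), we obtain
$$\rho_j\lesssim\rho_{j-1}/\lambda+\lambda Q+e_j(f)+\sqrt{b\theta_j}.$$
Let $S=\max_f\sum_{j=j_0-1}^J2^{j/2}\rho_j(f)$. The first summand is at most $Q\sqrt t$, and
$$\sum_{j=j_0}^J2^{j/2}\sqrt{b\theta_j}\lesssim(b\lambda Q\sqrt t)^{1/2}\le b+\lambda Q\sqrt t.$$
Thus $S\lesssim S/\lambda+b+\lambda Q\sqrt t$. For large $\lambda$ we conclude that
$$S\lesssim b+\lambda Q\sqrt t,\qquad\sqrt t\,\rho_J\lesssim S/\lambda+\lambda Q\sqrt t,\tag{4}$$
where the second inequality uses (3) and $\theta_J\sqrt t\le\lambda Q$.

Next we chain with decreasing weights. Fix a representative of each cell, let $\pi_j=\pi_j(f)$ represent the cell of $f$ in $\mathcal P_j$, and put $u_j=\pi_{j+1}-\pi_j$. Starting from $r_{j_0}=(1,\ldots,1)$, define vectors in $[0,1]^t$ by
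$$p_j=\min(|u_j|/\theta_j,1),\qquad a_j=r_jp_j/\lambda,\qquad r_{j+1}=r_j-a_j.$$
Telescoping the vectors $r_j(f-\pi_j)$ gives
$$f-\pi_{j_0}=\sum_{j=j_0}^{J-1}\big[r_ju_j+a_j(f-\pi_{j+1})\big]+r_J(f-\pi_J).\tag{5}$$

On a cell $A\in\mathcal P_{j+1}$ the vectors $r_j,u_j,a_j,\pi_{j+1}$ are constant. Let $T_A$ be the set of values of the $j$th bracket as $f$ ranges over $A$. Since $a_j\le|u_j|/(\lambda\theta_j)$, contraction and Lemma 1(i), applied to the parent cell, give
$$b(T_A)=b(a_jA)\le\frac{Q(\rho_j+Q)}{\lambda\theta_j}=\frac{2^{j/2}(\rho_j+Q)}{\lambda^2}.$$
Since $a_j\le1/\lambda$ and $\rho_j\le\rho_{j-1}$, inequality (3) gives
$$\mathrm{rad}(T_A)\lesssim\theta_j\|r_jp_j\|_2+\rho_{j-1}/\lambda+\lambda Q.$$
The total weight withdrawn from any coordinate is at most one. So for every $f$,
$$\sum_j\|r_jp_j\|_2^2\le\lambda\sum_j\|a_j\|_1\le\lambda t,$$
and the Cauchy–Schwarz inequality yields
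$$\sum_j2^{j/2}\theta_j\|r_jp_j\|_2\le\lambda^{3/2}Q\sqrt{tL}.$$

Now apply (F2) to the sets $T_A$ and to the initial steps $\pi_{j_0}-\pi_{j_0-1}$. The initial steps contribute $O(2^{j_0/2}\Lambda Q)=O(Q\sqrt t)$. The last term of (5) has $\ell_1$ norm at most $\sqrt t\rho_J$. Using (4), we find
$$b\lesssim S/\lambda+\lambda^{3/2}Q\sqrt{tL}\lesssim b/\lambda+\lambda^{3/2}Q\sqrt{tL}.$$
Fixing $\lambda$ large enough gives $b\lesssim Q\sqrt{tL}$, and hence $S\lesssim Q\sqrt{tL}$. Finally, the Gaussian version of (F2), applied to the unweighted steps $u_j$, gives $\gamma(F)\lesssim S+\sqrt t\max_f\rho_J(f)\lesssim S$. □

We can now bound over-fitting in terms of distortion alone.

**Proposition 1.** *In a normalized regression problem, if $\Delta\le\delta$ then*
$$\Gamma\lesssim\delta\sqrt{\log(1/\delta)}.$$

**Proof:** For every pair of hypotheses, $|\hat d^2-d^2|/(d+\delta)\le2Z+Z^2/\delta$. The right side has mean at most $3\delta$. Therefore, by (F1), the variable
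$$V=\mathrm E_\varepsilon\max_{f,g}\frac{|t^{-1}\sum_i\varepsilon_i(f(x_i)-g(x_i))^2|}{d(f,g)+\delta}$$
satisfies $\mathrm EV\le6\delta+2t^{-1/2}\le8\delta$.

Put $Q=2\sqrt t\,(V+Z+\delta)$ and $\Lambda=1/\delta$. Then $\mathrm{diam}\,F\le\sqrt t\,(2+Z)\le\Lambda Q$, and for $A\subset F$,
$$b(\mathrm{sq}(A))\le tV\big(t^{-1/2}\mathrm{diam}\,A+Z+\delta\big)\le Q(\mathrm{diam}\,A+Q).$$
So Lemma 2 applies to every sample. Since $\mathrm EQ\lesssim\delta\sqrt t$, the result follows from (2). □

### 3.2. Example: Histogram regression

One might suspect that the logarithm is an artifact of chaining, but it already arises for histograms. The example below has several regions, with successively finer bins and smaller amplitudes. Each region contributes equally to over-fitting. However, the error in any one distance is dominated by a bounded number of regions.

**Proposition 2.** *For every $t$ and $\delta\in[t^{-1/2},1/4]$ there are a distribution $\mathrm P_X$ and a finite class $H$ with $\Delta\lesssim\delta$ for which the following holds. Every selection procedure has expected excess error $\gtrsim\delta\sqrt{\log(1/\delta)}$ for some target observed with standard Gaussian noise. The hypotheses and the target take values in $[-1/2,1/2]$.*

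**Proof:** Let $L=\lfloor\frac12\log(1/\delta)\rfloor$ and $k=\lfloor\delta^2t\rfloor$. The domain has $L$ regions. Region $s$ consists of $k_s=4^sk$ bins, each of probability $p_s=1/(Lk_s)$. Note that $p_st\ge1$, because $L4^L\le\delta^{-2}$. Let $H$ contain all functions that take a value $\pm2^{-s}$ on each bin of region $s$.

We first bound the distortion. Let $I$ be a set of $i=\phi k_s$ bins in region $s$, and let $\hat{\mathrm P}$ be the empirical distribution. By Bernstein's inequality,
$$|\hat{\mathrm P}(I)-\mathrm P_X(I)|\le\sqrt{2ip_su/t}+u/t$$
except with probability $2e^{-u}$. Take $u=v\,i\ln(ek_s/i)$ with $v\ge3$. There are at most $\exp(i\ln(ek_s/i))$ such sets, and $i\ln(ek_s/i)\ge\max(i,s)$. So the total failure probability over all $s$ and $I$ is $O(e^{-v})$. Now use $1/t\le\sqrt{p_s/t}$ and $\phi\ln(e/\phi)\lesssim\phi^{3/4}$. We obtain a variable $\Xi$ with $\mathrm E\,\Xi^2\lesssim1$ such that, for all $s$ and $I$,
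$$|\hat{\mathrm P}(I)-\mathrm P_X(I)|\le\Xi\,\phi^{3/4}k_s\sqrt{p_s/t}\le\Xi\,\phi^{3/4}2^s\delta/\sqrt L.$$

Suppose $f\ne g$ differ on a fraction $\phi_s$ of region $s$, and put $a_s=2^{1-s}/\sqrt L$. Their distance satisfies $d^2=\sum_sa_s^2\phi_s$, so $\phi_s\le\min(1,d^2/a_s^2)$. Therefore
$$|\hat d-d|\le\frac{|\hat d^2-d^2|}{d}\le2\Xi\delta\sum_s\frac{a_s\phi_s^{3/4}}d\le2\Xi\delta\sum_s\min\Big(\frac{a_s}d,\sqrt{\frac d{a_s}}\Big)\lesssim\Xi\delta,$$
since the $a_s$ form a geometric sequence. Thus $\Delta\lesssim\delta$.

For the lower bound we use Assouad's method (see Tsybakov, 2009). On each bin of region $s$, give the target a value $\pm\mu_s$ with an independent uniform sign, where $\mu_s=1/(2\sqrt{p_st})$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $2tp_s\mu_s^2=1/2$, and hence by total variation at most $1/2$. So any procedure gets each sign wrong with probability at least $1/4$. A wrong sign adds $4p_s2^{-s}\mu_s$ to the excess error. Averaged over targets, the expected excess error is therefore at least
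$$\sum_sk_sp_s2^{-s}\mu_s=\tfrac12\sqrt{Lk/t}\gtrsim\delta\sqrt{\log(1/\delta)}.\qquad\square$$

These results can be restated in terms of the approximation ratio $(err(h)/\inf_g err(g))^{1/2}$. For normalized problems with standard Gaussian noise and distortion $O(\delta)$, the best expected ratio that can be guaranteed is
$$1+\Theta\big(\delta\sqrt{\log(1/\delta)}\big),$$
and minimizing training error attains it.

### 3.3. Multiplicative distortion

The histogram hides its complexity in small distances, whose absolute errors are small even when their relative errors are not. Measuring ratios removes this possibility. Let
$$Z_\times=\sup_{d(f,g)>0}\big|\hat d(f,g)/d(f,g)-1\big|.$$

**Proposition 3.** *Suppose $\mathrm EZ_\times^2\le\delta^2$ for a class of real-valued functions.*

(i) *If $\delta$ is below an absolute constant, every finite subset of $H$ can be split into at most $2^{C\delta^2t}$ parts of at most half its $d$-diameter.*

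(ii) *If the problem is normalized, then $\Gamma\lesssim\delta$.*

**Proof:** Pairs with $d=0$ have $\hat d=0$ almost surely and can be ignored. Define $V$ as in Proposition 1, but with denominator $d(f,g)^2$. By (F1),
$$\mathrm EV\le2\,\mathrm E(2Z_\times+Z_\times^2)+t^{-1/2}\lesssim\delta.$$
Consider the event $\mathcal E$ that $Z_\times\le1/2$ and $V\le c$, for a small constant $c$.

For a subset of $d$-diameter $D$, Lemma 1 applies with $M=tVD^2$. Since $B_4\subset t^{1/4}B_2$, on $\mathcal E$ the resulting parts have $d$-diameter at most
$$CD\big((tV^2/2^j)^{1/4}+\sqrt V\big).$$
Take the least $j\ge0$ with $2^j\ge tV^2/c^2$. For small $c$ the diameter is then at most $D/2$, and there are at most $2^\kappa$ parts with $\kappa\lesssim1+tV^2$. If $\delta$ is small, Markov's inequality supplies a sample in $\mathcal E$ with $V\lesssim\delta$. This proves (i).

For (ii), repeat the splitting. On $\mathcal E$ this covers $F$ by $2^{\kappa n}$ sets of diameter at most $3\sqrt t\,2^{-n}$ for every $n$. Chaining gives
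$$b(F)+\gamma(F)\lesssim\sqrt t\sum_{n\ge1}2^{-n}\sqrt{\kappa n}\lesssim\sqrt t+tV.$$
Off $\mathcal E$, the trivial bound gives $b(F)+\gamma(F)\lesssim t(1+Z_\times)\lesssim t(Z_\times+V)$. Since $Z\le2Z_\times$, the claim follows from (2). □

Thus, as a class-wide test, a ratio gives a strictly better worst case guarantee than a difference of the same size. This parallels the experimental advantage of multiplicative penalties mentioned in the introduction.

## 4. Classification

Now suppose there are $q\ge2$ labels. A distance records where two classifiers disagree, but not which labels they predict. With two labels nothing is lost, since a classifier is determined by its disagreements with any fixed one. With more labels there is a loss, and its size depends on $q$ in an unusual way.

Let $\ell(x)=\max(1,\log x)$, let $\ell^{(n)}$ be its $n$th iterate (with $\ell^{(0)}(x)=x$), and define
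$$\Phi_q(\delta)=\delta\,\frac{\log(1/\delta)}{\ell^{(q-1)}(1/\delta)}.$$
For small $\delta$ the first three rates are
$$\Phi_2=\delta,\qquad\Phi_3=\frac{\delta\log(1/\delta)}{\log\log(1/\delta)},\qquad\Phi_4=\frac{\delta\log(1/\delta)}{\log\log\log(1/\delta)}.$$

### 4.1. Recovering labels from agreements

The idea is to describe a classifier $f$ by its agreements with $q-1$ reference classifiers. Each reference is chosen to imitate the way $f$ agrees with the earlier ones. Where $f$ differs from all of them, they will then usually differ from each other, leaving only one possible label. The references must be replaced as the description becomes finer, and each lasts only logarithmically as long as its predecessor.

**Proposition 4.** *In classification with $q$ labels, if $\Delta\le\delta$ then $\Gamma\lesssim\Phi_q(\delta)$ for every $\mathrm P_{Y|X}$.*

**Proof:** Let $F$ be the set of label vectors that $H$ induces on the sample. Put $T=\{1_{(f=g)}:f,g\in F\}\subset\{0,1\}^t$ and $\eta=\delta+b(T)/t$. By (F1), $\mathrm E\eta\le4\delta$, and it suffices to show for every label vector $y$ that
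$$b(\{1_{(f=y)}:f\in F\})\lesssim\eta t\,\Phi_q(\delta)/\delta.\tag{6}$$
This is trivial if $\eta\ge1$. Otherwise put $j_0=\lfloor\log(\eta^2t)\rfloor$ and $J=\lfloor\log(\eta t)\rfloor$.

Take the partitions $\mathcal A_j$ of $T$ from (F3), and let $D_j(f,g)$ be the Euclidean diameter of the cell containing $1_{(f=g)}$. By (1) with $\theta=1$, every fixed pair satisfies
$$\sum_{j\le J}2^{j/2}D_j(f,g)\lesssim\eta t+2^{J/2}\sqrt{\eta t}\lesssim\eta t.\tag{7}$$

Let $w_0$ be the least power of two that is at least $\log(1/\delta)+1$, so that $J-j_0<w_0$. Let $w_{m+1}$ be the largest power of two that is at most $\ell(w_m)$. Then $w_{m+1}$ divides $w_m$, and $w_0/w_{q-2}\lesssim\Phi_q(\delta)/\delta$.

Starting from $\{F\}$, we refine a partition in rounds $j=j_0,\ldots,J$. Each cell carries references $g_0,\ldots,g_{q-2}$, which its subcells inherit. In round $j$, do the following for $m=0,\ldots,q-2$ in order.

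- If $j=j_0$ or $w_m$ divides $J-j$, *renew* $g_m$: in each current cell, set $g_m$ to a member of that cell.
- Split each cell according to the cell of $\mathcal A_j$ that contains $1_{(f=g_m)}$.

After round $j$ there are at most $2^{q2^{j+1}}$ cells. Each value of $g_m$ is used for at most $w_m$ rounds, and $g_m$ is renewed at most $2w_0/w_m$ times. Whenever $g_l$ is renewed, so is every $g_m$ with $m>l$.

Let $f,f'$ share a cell after round $j$, and let $j(m)$ be the latest round in which $g_m$ was renewed. By construction,
$$\|1_{(f=g_m)}-1_{(f'=g_m)}\|_2\le D_j(f,g_m),$$
$$\|1_{(f=g_l)}-1_{(g_m=g_l)}\|_2\le D_{j(m)}(f,g_l)\quad(l<m).$$
Consider a coordinate at which all these differences vanish. If $f$ equals a reference there, then so does $f'$. If not, the $q-1$ references are pairwise distinct there, and both $f$ and $f'$ take the remaining label. Hence $f$ and $f'$ differ in at most $R_j(f)^2$ coordinates, where
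$$R_j(f)=\sum_mD_j(f,g_m)+\sum_{l<m}D_{j(m)}(f,g_l).$$

We now bound $\sum_j2^{j/2}R_j(f)$. Applying (7) between successive renewals shows that the term $D_j(f,g_m)$ contributes $O(\eta t\,w_0/w_m)$. Summing a geometric series between renewals of $g_m$ then shows that the term $D_{j(m)}(f,g_l)$ contributes $O(2^{w_m/2}\eta t\,w_0/w_l)$. For $l<m$ we have $2^{w_m}\le2w_l$ and $\sqrt{w_l}\gtrsim\ell(w_l)\ge w_{q-2}$. Therefore
$$\sum_j2^{j/2}R_j(f)\lesssim\eta t\,w_0/w_{q-2}.$$
All references are renewed in round $J$, so (7) also gives $R_J(f)^2\lesssim\eta t$.

Finally, chain $1_{(f=y)}$ through representatives of the cells of $f$, using (F2). The first representative contributes $O(2^{j_0/2}\sqrt t)=O(\eta t)$. The step from round $j$ to round $j+1$ has Euclidean length at most $2R_j(f)$. The remainder has $\ell_1$ norm at most $R_J(f)^2$. This proves (6). □

### 4.2. Example: Hierarchical classifiers

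To match this bound we use each new label as a background. A classifier will consist of several smaller classifiers, each displayed on a sparse region whose location depends on all the earlier choices. Once two classifiers make different choices, their later regions barely overlap. Their distance then reveals little about what those regions contain, although the contents can still fit noise.

It is convenient to analyze a Gaussian version first. On a finite probability space, let $G$ be white noise, so that $G(\psi)$ is centered Gaussian, linear in $\psi$, and has variance $\mathrm E\psi^2$. Define
$$\mathrm{dis}(H)=\mathrm E\max_{f,g}G(1_{(f(x)\ne g(x))}),\qquad\mathrm{fit}(H)=\mathrm E\max_hG(1_{(h(x)=y)}).$$
The first noise is on $X$. The second is on $X\times\{1,\ldots,q\}$, with $y$ uniform and independent of $x$.

**Lemma 3.** *For every real $W\ge1$ and integer $k\ge1$ there is a class with $q$ labels, on a finite probability space, such that*
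$$\ln|H|\le k2^W,\qquad\mathrm{dis}(H)\lesssim\sqrt k,\qquad\mathrm{fit}(H)\gtrsim\sqrt k\,W/\ell^{(q-2)}(W).$$

**Proof:** We prove by induction on $n=2,\ldots,q$ that the labels $1,\ldots,n$ suffice to obtain these bounds with $\ell^{(n-2)}$ in the denominator. For $n=2$, take all binary labelings of $k$ equiprobable points. Then $\ln|H|\le k$, $\mathrm{dis}(H)\le\sqrt k$ and $\mathrm{fit}(H)=\sqrt{k/(\pi q)}$.

To pass from $n$ to $n+1$, put
$$B=\lceil W\rceil+1,\qquad m=\lfloor W/(6\log B)\rfloor,\qquad R=B^3,\qquad k_s=kmR^s.$$
If $m=0$ then $W$ is bounded and the binary class suffices. Otherwise $m\gtrsim W/\ell(W)$. For $s=1,\ldots,m$, let $H_s$ be the class with $n$ labels given by induction for the parameters $\ell(W)$ and $k_s$. Thus $\ln|H_s|\le Bk_s$. Let $\Pi_s=H_1\times\cdots\times H_{s-1}$, where $\Pi_1$ is a single point.

An input consists of a uniform block index $s\in\{1,\ldots,m\}$ together with a pair $(\iota_v,z_v)$ for every $v\in\Pi_s$. Here $\iota_v$ is a bit with mean $R^{-s}$ and $z_v$ is an input for $H_s$. All of these variables are independent given $s$.

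The class $H$ has one hypothesis for each sequence $(g_1,\ldots,g_m)\in\Pi_{m+1}$. On block $s$, with $v=(g_1,\ldots,g_{s-1})$, this hypothesis predicts $g_s(z_v)$ if $\iota_v=1$, and the background label $n+1$ otherwise. The region of block $s$ where $\iota_v=1$ has probability $\mu_s=R^{-s}/m=k/k_s$.

The size bound holds because $\ln|H|\le2Bk_m\le kB^{6m}\le k2^W$. Moreover, $\ln|\Pi_s|\le2Bk_s/R$ and $R\ge m^2B$, so
$$\mu_s(1+\ln|\Pi_s|)+\mu_sR^{-s}(1+\ln|\Pi_{s+1}|)\lesssim k/m^2.\tag{8}$$

To bound $\mathrm{fit}(H)$, choose $g_1,g_2,\ldots$ in turn, each maximizing the noise it collects on its own region. That region depends only on the noise in earlier blocks, so the background contributes mean zero. Hence
$$\mathrm{fit}(H)\ge\sum_s\sqrt{\mu_s}\,\mathrm{fit}(H_s)\gtrsim\frac{m\sqrt k\,\ell(W)}{\ell^{(n-1)}(W)}\gtrsim\frac{\sqrt k\,W}{\ell^{(n-1)}(W)}.$$

To bound $\mathrm{dis}(H)$, consider two sequences that first differ at position $s$, after a common prefix $v$. They agree on all earlier blocks. For fixed $s$ and $v$, the largest contribution of block $s$ has mean $\sqrt{\mu_s}\,\mathrm{dis}(H_s)\lesssim\sqrt k$. By Gaussian concentration and (8), the largest deviation from this mean over $v\in\Pi_s$ has expectation $O(\sqrt k/m)$. So the maximum over all $s$ and $v$ has mean $O(\sqrt k)$.

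In a block $s$ that comes after the first difference, the prefixes $v,v'$ are distinct. The disagreement indicator there is
$$\iota_v+\iota_{v'}-\iota_v\iota_{v'}\big(1+1_{(g_s(z_v)=g'_s(z_{v'}))}\big).$$
Each of the first two terms has squared norm $\mu_s$ and ranges over $|\Pi_s|$ functions. The last has squared norm at most $4\mu_sR^{-s}$ and ranges over at most $|\Pi_{s+1}|^2$ functions. By (8), the largest absolute contribution of such a block has mean $O(\sqrt k/m)$. Summing over blocks gives $\mathrm{dis}(H)\lesssim\sqrt k$. □

To return to finite samples we use a standard smoothing argument (Chatterjee, 2005; Chernozhukov, Chetverikov, & Kato, 2013), in the following form.

**Lemma 4.** *Let $X_i$ be independent centered vectors in $\mathbb R^K$, $K\ge2$, with $\|X_i\|_\infty\le c_i$. Let $Y$ be centered Gaussian with the covariance of $\sum_iX_i$. Then the expected largest coordinates of $\sum_iX_i$ and $Y$ differ by $O((\ln K)^{2/3}\|c\|_3)$.*

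**Proof:** The function $\Psi(u)=\beta^{-1}\ln\sum_ne^{\beta u_n}$ is within $\beta^{-1}\ln K$ of the maximum. Its third derivative has norm $O(\beta^2)$ as a trilinear form on $\ell_\infty^K$. Take $Y$ independent of the $X_i$, and put $U=\sqrt\tau\sum_iX_i+\sqrt{1-\tau}\,Y$. Gaussian integration by parts gives
$$\frac d{d\tau}\mathrm E\Psi(U)=\frac12\sum_i\mathrm E\Big(\tau^{-1/2}\nabla\Psi(U)[X_i]-\nabla^2\Psi(U)[X_i',X_i']\Big),$$
where $X_i'$ is an independent copy of $X_i$. Expand the $i$th summand about $U-\sqrt\tau X_i$, which is independent of $X_i$. In expectation the linear term vanishes and the quadratic terms cancel, leaving $O(\beta^2c_i^3)$. Integrate over $\tau\in[0,1]$ and optimize $\beta$. □

**Proposition 5.** *For every $q\ge2$, $t$ and $\delta\in[t^{-1/2},1/4]$ there are a distribution $\mathrm P_X$ and a finite class with $q$ labels such that $\Delta\lesssim\delta$, and every selection procedure has expected excess error $\gtrsim\Phi_q(\delta)$ for some $\mathrm P_{Y|X}$.*

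**Proof:** Take the class of Lemma 3 with $k=\lfloor\delta^2t\rfloor$ and $W=\frac12\log(1/\delta)$. Then
$$(\ln|H|)^{2/3}\le\delta t^{2/3},\qquad\mathrm{fit}(H)\gtrsim\sqrt t\,\Phi_q(\delta).\tag{9}$$
Draw $N=4t$ independent points $z=(z_1,\ldots,z_N)$ from its domain. Our learning problem has domain $[N]=\{1,\ldots,N\}$ with the uniform distribution, and hypotheses $j\mapsto h(z_j)$. Its target is a vector $(y_1,\ldots,y_N)$ of independent uniform labels. We show that some $z$ has both of the required properties.

For $I\subset[N]$, let
$$M_I(z)=\mathrm E_y\max_h\sum_{j\in I}\big(1_{(h(z_j)=y_j)}-1/q\big).$$
If $I$ is the set of indices seen in training, the selected hypothesis is independent of the labels outside $I$. So the expected excess error of any procedure, averaged over targets, is at least
$$\psi(z)=\big(M_{[N]}(z)-\mathrm E_IM_I(z)\big)/N.$$
By Lemma 4 and (9), $\mathrm E_zM_I=\sqrt{|I|}\,\mathrm{fit}(H)+O(\delta t)$. Since $|I|\le t$ for a training set,
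$$\mathrm E\psi\ge\frac{\mathrm{fit}(H)}{4\sqrt t}-O(\delta)\ge c\,\Phi_q(\delta)-O(\delta).$$

Next let $\nu_j$ be the relative frequency of $j$ in the training sample, minus $1/N$. Then
$$Z=\max_{f,g}\Big|\sum_j\nu_j1_{(f(z_j)\ne g(z_j))}\Big|.$$
The indicators may be centered, because $\sum_j\nu_j=0$. Each index occurs a binomial number of times with mean $1/4$, so $\mathrm E\|\nu\|_2\le t^{-1/2}$ and $\mathrm E\|\nu\|_3\lesssim t^{-2/3}$. Applying Lemma 4 conditionally on $\nu$ gives
$$\mathrm EZ\lesssim(\mathrm{dis}(H)+1)\,t^{-1/2}+(\ln|H|)^{2/3}t^{-2/3}\lesssim\delta.$$

Changing one $z_j$ changes each of $\psi(z)$ and $\mathrm E[Z\mid z]$ by at most $2/N$. By the Efron–Stein inequality, both have variance $O(1/t)=O(\delta^2)$. Chebyshev's inequality therefore gives a single $z$ with
$$\mathrm E[Z\mid z]\lesssim\delta,\qquad\psi(z)\ge c\,\Phi_q(\delta)-C\delta.$$
For this $z$, changing one training input changes $Z$ by at most $1/t$. So $Z$ also has variance $O(1/t)$, and $\Delta\lesssim\delta$. This proves the proposition when $\Phi_q(\delta)\ge2C\delta/c$.

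In the remaining case it suffices to obtain excess error $\gtrsim\delta$, and the classical example does so. Take all binary labelings of $k$ equiprobable points, so that $\Delta^2\le k/t\le\delta^2$. At each point give the first label probability $\frac12\pm\frac14\sqrt{k/t}$. Changing one sign changes the law of the sample by divergence at most 1. As in Proposition 2, each sign is missed with probability bounded below, and the expected excess error is $\gtrsim\sqrt{k/t}\gtrsim\delta$. □

The example depends on the absence of good fixed references. If $H$ contains the $q$ constant classifiers, then the identity $1_{(h=y)}=\sum_a1_{(y=a)}1_{(h=a)}$ and (F1) show that $\Delta\le\delta$ implies $\Gamma=O(q\delta)$. Hence, for $q\ge3$, constant origin functions like those used by ADA can expose over-fitting that all the distances within a class understate by an unbounded factor.

## 5. Conclusion

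We have determined the worst case over-fitting that is compatible with a given uniform accuracy of inter-hypothesis distances. Up to constants, it is $\delta\sqrt{\log(1/\delta)}$ in normalized regression and $\Phi_q(\delta)$ in classification with $q$ labels. In this class-wide form, the premise of metric-based complexity control is sound, and is much stronger than the triangle inequality suggests. On the other hand, no selection procedure can remove the logarithmic factors.

Several authors have developed the use of unlabeled data for complexity control. Bengio and Chapados (2003) extend the metric-based procedures, Chapelle, Vapnik, and Bengio (2002) correct the training error of linear regression using the input covariance, and Kääriäinen (2005) uses disagreement rates to transfer error bounds between classifiers. Rademacher complexity (Bartlett & Mendelson, 2002) bounds the gap from the values of the hypotheses rather than their distances. The case $q=2$ of our results follows from these standard tools and is included only for comparison.

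Most work on distortion proceeds in the opposite direction to ours, bounding it by Gaussian complexity under sub-Gaussian assumptions (Klartag & Mendelson, 2005; Liaw, Mehrabian, Plan, & Vershynin, 2016). The closest converse we know of is due to Iwen, Schmidt, and Tavakoli (2021, Theorem 7). They show that any nearly isometric embedding of a set needs dimension at least of order $(\text{Gaussian width}/\text{diameter})^2$, a bound that does not grow as the distortion tends to zero. Larsen and Nelson (2017) obtain a factor $\delta^{-2}$ for arbitrary embeddings of specially constructed sets. For embeddings by independent sampling, Proposition 3(i) and chaining supply this factor for every set, with no sub-Gaussian assumption. We know of no earlier form of Propositions 1 and 2, or of Propositions 4 and 5 for $q\ge3$. Two devices in Lemma 2 have precedents: removing coordinates along a chain appears in Bednorz and Latała (2014), and absorbing a small multiple of the previous diameter is central to van Handel (2018).

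Several questions remain. Our classification constants depend on $q$, and we do not know the rate when the number of labels grows with $t$. The distortion is a supremum over a class, and we have not addressed the cost of computing it. Finally, our conditions are two-sided, whereas ADJ is aimed at distances that shrink on the training set. It would be interesting to find the sharp rates when only shrinkage is controlled.

## Notes

1. Comparing only the fitted hypotheses cannot give a vanishing gap. Let $x$ be uniform on $[0,1]$, and let $y$ be an independent bit with mean $1/4$. Take $h_0=0$, and let $h_1$ reproduce the training labels and equal $1_{(x\le1/4)}$ elsewhere. Then $d(h_0,h_1)=1/4$, and $\hat d(h_0,h_1)$ has the same mean and variance $O(1/t)$. Yet $h_1$ has training error $0$ and true error $3/8$.
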